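# How Far Is a Covering Polyhedron from Greedy?

Claude

*Autonomous unpublished manuscript*

## Nearly exponential bounds for approximation by dual greedy polyhedra

**Abstract**

We study how much of linear programming can be captured, up to a multiplicative error, by greedily solvable linear programs. Given a covering program with $n$ variables, a 0/1 matrix and unit right-hand sides, we look for a polyhedron on which a dual greedy algorithm is exact and whose optimal values stay within a factor $D$ of the given ones, for all nonnegative costs. A submodular polyhedron, with its sign reversed, always attains $D=2^{n-1}$. We prove that $D=2^{\Omega(n/\log^4 n)}$ is sometimes necessary, even if the algorithm may use arbitrary nonnegative real rows. For polyhedra coming from Hirai's greedy fans, the worst case is $2^{\Theta(n)}$. If each greedy step may lose a factor $\alpha$, as in the local ratio method, the worst case lies between $2^{n^{1-o(1)}/\alpha}$ and $\exp(n/\alpha)$, for $1\le\alpha\le n^{1-\gamma}$ and fixed $\gamma>0$. Finally, $D=2$ suffices when all minimal integral solutions have at most two elements, whereas three elements can force $D=2^{\Omega(n^{1/3}/\log n)}$.

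Keywords: greedy algorithms, submodularity, covering polyhedra, local ratio

## 1 Introduction

Let $V$ be a set of $n$ elements and $\mathcal A$ a nonempty family of nonempty subsets of $V$. For a cost vector $w\ge0$, the fractional covering problem and its dual are

$$
\begin{array}{ll|ll}
\min. & \displaystyle\sum_{e\in V}w(e)x(e) & \max. & \displaystyle\sum_{A\in\mathcal A}\lambda(A)\\
\text{s.t.} & \displaystyle\sum_{e\in A}x(e)\ge1\ \ (A\in\mathcal A), & \text{s.t.} & \displaystyle\sum_{A\ni e}\lambda(A)\le w(e)\ \ (e\in V),\\
& x\ge0, & & \lambda\ge0 .
\end{array}
\tag{1.1}
$$

We write $Q(\mathcal A)$ for the primal feasible region.

A *dual greedy algorithm* looks at the support of $w$ and selects a row supported there. It subtracts the largest possible multiple of that row from $w$, and repeats. Such algorithms are exact for polymatroids [6] and for arborescences [11]. Wider classes were found by Queyranne, Spieksma and Tardella [17], Faigle and Kern [8], Krüger [15], Frank [9], Kashiwabara and Okamoto [14], and Fujishige [10]. Rows with real entries occur in the extended polymatroids used by Bertsimas and Niño-Mora [4].

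Hirai [13] gave a geometric account of dual greedy systems with 0/1 rows. In his *greedy fans*, all maximal cones in a coordinate face share a ray, called a *center vertex*. Every family of nonempty sets containing the singletons is the vertex set of a regular greedy fan [13, Lemma 3.4 and Corollary 3.6]. So no 0/1 matrix is in itself an obstacle to greediness: one only needs suitable right-hand sides.

This raises the following question.

> How much must a linear program be changed before a dual greedy algorithm solves it exactly?

We say that $P$ approximates $Q=Q(\mathcal A)$ with *distortion* $D$ if $D\,Q\subseteq P\subseteq Q$. Equivalently, for each $w\ge0$, the optimum over $P$ lies between the optimum over $Q$ and $D$ times that value. We allow $P$ to have any number of inequalities with any real coefficients, and we place no computational restriction on the selection of rows. We also consider *$\alpha$-greedy* polyhedra, where each step gains at least $1/\alpha$ of the decrease it causes in the optimal value.

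Let $D_\alpha(n)$ be the distortion needed in the worst case when $P$ must be $\alpha$-greedy. Our main result is

$$
2^{\Omega(n/\log^4n)}\le D_1(n)\le2^{n-1},\qquad
2^{n^{1-o(1)}/\alpha}\le D_\alpha(n)\le\exp(n/\alpha),
\tag{1.2}
$$

where the second lower bound holds for $1\le\alpha\le n^{1-\gamma}$ with $\gamma>0$ fixed. The bound $2^{n-1}$ comes from an ordinary submodular function. Thus no extension of submodularity based on a dual greedy algorithm can improve the worst-case exponent by more than a polylogarithmic factor. Moreover, polynomial distortion for all families requires $\alpha\ge n^{1-o(1)}$.

The proof follows the selected rows as elements leave the support. An uncrossing inequality forces a typical entry of the normalized row to keep growing geometrically, while small distortion confines that entry to a short interval.

Section 2 defines greedy polyhedra and proves the upper bounds (Theorem 2.5 and Proposition 2.6). Section 3 contains the uncrossing inequality. There we settle the case of greedy fans (Theorem 3.4) and derive a general criterion for large distortion. In Section 4, we apply the criterion first to a family whose minimal solutions have at most three elements (Theorem 4.1), and then to random families, which give (1.2) (Theorems 4.4 and 4.5).

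The closest earlier results known to us concern the approximation of valuations, by Goemans, Harvey, Iwata and Mirrokni [12] and by Badanidiyuru et al. [2]. They belong to the packing side, where the worst gap between fractionally subadditive and submodular functions has order $\sqrt n$ up to logarithmic factors. For covering problems, the local ratio and primal-dual methods [3], [5], [16] bound the performance of greedy algorithms on a given formulation. Our lower bounds hold for all approximating formulations in the same variables.

## 2 Greedy Polyhedra and Distortion

We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and $x(X)=\sum_{e\in X}x(e)$. We identify $\mathbf R^X_+$ with the set of nonnegative vectors that vanish outside $X$. Logarithms have base 2. We assume $n\ge2$ and put $\ell=\log n$.

A *covering polyhedron* is a nonempty polyhedron $P\subseteq\mathbf R^V_+$ with $P+\mathbf R^V_+=P$. Its *value function* is

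$$
h(w)=h_P(w)=\min\{\langle w,x\rangle\mid x\in P\}\qquad(w\in\mathbf R^V_+).
$$

This function is continuous, nonnegative, monotone and positively homogeneous. It is also superadditive: $h(w+w')\ge h(w)+h(w')$.

### 2.1 Centers and Dual Greedy Algorithms

The next definition isolates a property of the center vertices of [13].

**Definition 2.1.** Let $\alpha\ge1$ and $\emptyset\ne X\subseteq V$. A nonzero vector $c\in\mathbf R^X_+$ is an *$\alpha$-center* of $X$ if

$$
h(w+c)\le h(w)+\alpha h(c)\qquad(w\in\mathbf R^X_+).
\tag{2.1}
$$

The covering polyhedron $P$ is *$\alpha$-greedy* if every nonempty $X$ has an $\alpha$-center. It is *greedy* if it is 1-greedy. It is *0/1-greedy* if the 1-centers can be chosen as 0/1 vectors.

By homogeneity, a positive multiple of an $\alpha$-center is an $\alpha$-center.

A *rule* assigns a nonzero vector $\Phi(X)\in\mathbf R^X_+$ to each nonempty $X\subseteq V$.

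Procedure: `Dual_Greedy`

Input: A vector $w\in\mathbf R^V_+$.

Output: A lower bound $v$ on $h(w)$, initially $v=0$.

> **step 1:** Return $v$ if $w$ is zero.
> **step 2:** Let $c=\Phi(\operatorname{supp}w)$ and $\lambda=\max\{t\mid tc\le w\}$.
> **step 3:** Add $\lambda h(c)$ to $v$, subtract $\lambda c$ from $w$, and return to **step 1**.

The support shrinks in each round, so there are at most $n$ rounds. Any valid inequality $\langle c,x\rangle\ge b$ has $b\le h(c)$. The procedure therefore credits each row with its best possible right-hand side.

**Proposition 2.2.** *Let $P$ be a covering polyhedron.*

(1) *If $\Phi(X)$ is an $\alpha$-center of $X$ for every $X$, then $h(w)/\alpha\le v\le h(w)$.*

(2) *$P$ is greedy if and only if some rule gives $v=h(w)$ for every $w\ge0$.*

*Proof.* In each round of (1), superadditivity and (2.1) give

$$
\lambda h(c)\le h(w)-h(w-\lambda c)\le\alpha\lambda h(c).
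$$

Summing over the rounds proves (1) and the only-if part of (2).

Suppose that $\Phi$ is always exact. Let $w$ have support $X$, and put $c=\Phi(X)$. On the inputs $w$ and $w+c$, the first round has multipliers $\lambda$ and $\lambda+1$ and leaves the same remainder $w'$. The later rounds collect at most $h(w')$. Exactness and superadditivity give

$$
h(w)=\lambda h(c)+h(w'),\qquad h(w+c)=(\lambda+1)h(c)+h(w').
$$

Hence $h(w+c)=h(w)+h(c)$. By continuity this holds for all $w\in\mathbf R^X_+$. $\square$

This proof uses only that the *first* row is determined by the support of the input. Rules that remember earlier rounds therefore solve no further polyhedra.

**Example 2.3 (Greedy fans).** Let $\Delta$ be a greedy fan and $f$ a function on its vertices. Put $P(f)=\{x\mid x(A)\le f(A)\text{ for all vertices }A\}$. Suppose that the dual greedy algorithm of $\Delta$ is exact on $P(f)$. By [13, Theorem 2.5], this holds when $\Delta$ is regular and $f$ is $\Delta$-submodular.

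If $-P(f)$ lies in $\mathbf R^V_+$, as it must in order to approximate some $Q(\mathcal A)$, then it is 0/1-greedy. Indeed, its value function is linear on each cone of $\Delta$, and every maximal cone in $\mathbf R^X_+$ contains a fixed center vertex. By [13, Section 3], this covers submodular polyhedra and the systems of Krüger, Kashiwabara–Okamoto and Frank.

**Remark 2.4.** Condition (2.1) holds if every coordinatewise minimal point $y$ of the projection of $P$ to $\mathbf R^X$ satisfies $\langle c,y\rangle\le\alpha h(c)$. This is because $h(w)$ is attained at such a point. In the local ratio method, weight vectors with this property are called $\alpha$-effective [3]; see also [5]. For $\alpha>1$, being $\alpha$-greedy is a requirement on each step, and we do not claim that it follows from an overall guarantee $v\ge h(w)/\alpha$.

### 2.2 Upper Bounds on the Distortion

Define

$$
\operatorname{dist}_\alpha(\mathcal A)=\inf\{D\ge1\mid D\,Q(\mathcal A)\subseteq P\subseteq Q(\mathcal A)\text{ for some $\alpha$-greedy }P\}.
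$$

Then $D_\alpha(n)$ is the maximum of $\operatorname{dist}_\alpha(\mathcal A)$ over all families on $n$ elements. The two inclusions are equivalent to $h_Q\le h_P\le Dh_Q$.

**Theorem 2.5.** *For every $\alpha\ge1$ we have $D_\alpha(n)\le(1+1/\alpha)^{n-1}$. For $\alpha=1$, distortion $2^{n-1}$ is attained by the negative of a submodular polyhedron.*

*Proof.* Put $q=1+1/\alpha$. Let $\mathcal U$ be the family of sets that contain a member of $\mathcal A$, and let

$$
P=\{x\ge0\mid x(Y)\ge q^{|Y|-1}\ \ (Y\in\mathcal U)\}.
$$

Clearly $q^{n-1}Q\subseteq P\subseteq Q$. We show that $\chi_X$ is an $\alpha$-center of $X$.

The projection of $P$ to $\mathbf R^X$ is defined by nonnegativity and the constraints with $Y\subseteq X$. If $X\notin\mathcal U$, then $h$ vanishes on $\mathbf R^X_+$ and there is nothing to prove.

Let $X\in\mathcal U$, and let $y$ be a minimal point of the projection. Then $y\ne0$, and every $e$ with $y(e)>0$ belongs to a set whose constraint is tight. Take a tight set $Y\subseteq X$ of maximum size, and put $j=|X\setminus Y|$. Every coordinate of $y$ is at most $q^{|Y|-1}$. Consequently

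$$
y(X)\le(1+j)q^{|Y|-1}\le\frac{1+j}{1+j/\alpha}\,q^{|X|-1}\le\alpha h(\chi_X),
$$

and Remark 2.4 applies.

For $\alpha=1$ we obtain

$$
h(\chi_X)+h(\chi_Y)\le h(\chi_{X\cap Y}+\chi_{X\cup Y})=h(\chi_{X\cap Y})+h(\chi_{X\cup Y}).
$$

Thus $f(X)=-h(\chi_X)$ is submodular. Since $P$ is defined by 0/1 inequalities, $P=-P(f)$. $\square$

A set $S\subseteq V$ is a *transversal* if it meets every member of $\mathcal A$. Otherwise it is *deficient*. The *transversal rank* of $\mathcal A$ is the largest size of a minimal transversal.

**Proposition 2.6.** *If $\mathcal A$ has transversal rank at most 2, then $\operatorname{dist}_1(\mathcal A)\le2$.*

*Proof.* Let $B$ range over the minimal transversals, and put $P=\operatorname{conv}\{\chi_B\}+\mathbf R^V_+$. Then $P\subseteq Q$ and $h_P(w)=\min_Bw(B)$.

Given $w$, let $\beta=\max_{A\in\mathcal A}\min_{e\in A}w(e)$. We have $h_Q(w)\ge\beta$, and $\{e\mid w(e)\le\beta\}$ is a transversal. Hence $h_P(w)\le2\beta\le2h_Q(w)$.

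It remains to find a 1-center of each $X$. If some $B$ misses $X$, then $h_P$ vanishes on $\mathbf R^X_+$. Otherwise let $T$ consist of those $e$ for which $B\cap X=\{e\}$ for some $B$. Put $c=\chi_T+\frac12\chi_{X\setminus T}$. Every $B$ satisfies $c(B)\ge1$, with equality when $B\cap X$ is minimal among these intersections. For $w\in\mathbf R^X_+$, the minimum of $w(B)$ is attained by such a $B$. This gives (2.1) with $\alpha=1$. $\square$

We shall specify families through their transversals. Given a nonempty collection of nonempty sets, called *solutions*, let $\mathcal A$ consist of all sets that meet every solution. A set $S$ is then a transversal exactly when it contains a solution. Indeed, if $S$ contains none, then $V\setminus S\in\mathcal A$.

## 3 Growth of Centers

In this section $P$ is $\alpha$-greedy, $h=h_P$, and $D\,Q(\mathcal A)\subseteq P\subseteq Q(\mathcal A)$. We use the inclusions only through

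$$
h(w)\le D\,w(S)\quad\text{for every transversal }S,
\tag{3.1}
$$

$$
h(\chi_{V\setminus F})\ge1\quad\text{for every deficient set }F.
\tag{3.2}
$$

### 3.1 An Uncrossing Inequality

We first normalize the centers.

**Lemma 3.1.** *For each deficient set $F$, the set $V\setminus F$ has an $\alpha$-center $c_F$ with $h(c_F)=1$. If $P$ is 0/1-greedy, then $c_F$ can be taken to be a 1-center proportional to a 0/1 vector.*

*Proof.* We show by induction on $|X|$ that if $h(\chi_X)>0$, then $X$ has a center of the required kind with positive value. The lemma then follows from (3.2) by scaling.

Take a center $c$ of $X$ of the required kind, and suppose that $h(c)=0$. Then $h(w+tc)=h(w)$ for all $w\in\mathbf R^X_+$ and $t\ge0$. Put $X'=X\setminus\operatorname{supp}c$, and let $w'$ denote the restriction of $w$ to $X'$. For large $t$ we have $w'\le w\le w'+tc$, so $h(w)=h(w')$.

In particular $h(\chi_{X'})>0$. By induction, $X'$ has a center $c'$ of the required kind with $h(c')>0$. For $w\in\mathbf R^X_+$,

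$$
h(w+c')=h(w'+c')\le h(w')+\alpha h(c')=h(w)+\alpha h(c').
$$

So $c'$ is also a center of $X$. $\square$

Fix such a vector $c_F$ for each deficient $F$. It vanishes on $F$. No consistency between the choices for different sets is assumed.

**Lemma 3.2 (Uncrossing).** *Let $F$ be deficient and let $S\supseteq F$ be a transversal. If $z\in\mathbf R^V_+$ satisfies $z(e)\le c_F(e)$ for all $e\in S$, then $h(z)\le\alpha$.*

*In particular, if the sets $G_i$ are deficient, $\mu_i\ge0$, and $\sum_i\mu_ic_{G_i}\le c_F$ on $S$, then $\sum_i\mu_i\le\alpha$.*

*Proof.* Put $w=M\chi_{V\setminus S}$, where $M$ is so large that $z\le w+c_F$. The vector $w$ vanishes on $F$, and $h(w)=0$ by (3.1). Therefore $h(z)\le h(w+c_F)\le\alpha$. The second statement follows by superadditivity. $\square$

**Lemma 3.3.** *Let $F\subseteq F'$ be deficient. Then each of the following sets is deficient:*

$$
\{e\mid c_F(e)<1/(nD)\},\qquad\{e\mid c_F(e)>\alpha\},\qquad\{e\mid c_F(e)>\alpha c_{F'}(e)\}.
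$$

*Proof.* If the first set were a transversal, (3.1) would give $h(c_F)<1$.

Suppose that the second or third set is a transversal, and let $S$ be its union with $F$. For small $\eta>0$, Lemma 3.2 applies to $z=(\alpha+\eta)\chi_{V\setminus F}$ or to $z=(\alpha+\eta)c_{F'}$, respectively. In both cases $h(z)\ge\alpha+\eta$, a contradiction. $\square$

For 0/1 centers, uncrossing gives an exponential bound directly.

**Theorem 3.4.** *There is a family on $n\ge3$ elements, of transversal rank 2, for which every 0/1-greedy approximation has distortion at least $2^{\lfloor n/3\rfloor-1}$. Hence the worst-case distortion for the polyhedra of Example 2.3 is $2^{\Theta(n)}$.*

*Proof.* Take $\lfloor n/3\rfloor$ disjoint triples in $V$. The solutions are the pairs contained in one of the triples.

Write $c_F=\chi_{A_F}/g(F)$, where $g(F)=h(\chi_{A_F})>0$. By (3.1), the set $V\setminus A_F$ is deficient. Then (3.1) and (3.2) give $1\le g(F)\le2D$.

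Let $F$ consist of one element from each of the first $s$ triples. Since $V\setminus A_F$ is deficient, $A_F$ contains two elements $a,b$ of the next triple. On the transversal $F\cup\{a,b\}$ we have

$$
\chi_{A_{F\cup\{a\}}}+\chi_{A_{F\cup\{b\}}}\le\chi_{A_F}.
$$

Lemma 3.2 gives $g(F\cup\{a\})+g(F\cup\{b\})\le g(F)$. So one of the two extensions at least halves $g$. Starting from $F=\emptyset$, we obtain $2^{\lfloor n/3\rfloor}\le2D$. The matching upper bound is Theorem 2.5. $\square$

By Proposition 2.6, real centers approximate this same family with distortion 2. They can thus be exponentially better than 0/1 centers, and a lower bound against them needs a different argument.

### 3.2 Centers along a Random Chain

We follow one random coordinate of the center along a random chain of sets.

**Proposition 3.5.** *Suppose that every set of at least $\varepsilon n$ elements is a transversal. Let $F_1\subseteq\dots\subseteq F_N$ be random sets with $N\le n$, and let $E$ be the event that $F_N$ is deficient. Choose $e\in V$ uniformly and independently of the chain. On $E$, put $y_s=c_{F_s}(e)$. Suppose that $\theta>1$ and*

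$$
\Pr[E,\ y_t<y_s]\le\delta\quad(s<t),\qquad
\Pr[E,\ y_{s+1}>\theta y_s]\ge p\quad(s<N).
$$

*Then*

$$
\alpha nD\ge\theta^{(N-1)(p-2\delta\ell-4\varepsilon)}.
$$

*When $\alpha=1$, the hypothesis on $\delta$ always holds with $\delta=\varepsilon$.*

*Proof.* The difficulty is that one large decrease could cancel many increases. We handle it with the binary search argument from the sortedness test of Ergün et al. [7].

Arrange $1,\dots,N$ in a balanced binary search tree. Each index has at most $\log N\le\ell$ proper ancestors. On $E$, call $s$ *good* if both of the following hold:

- $1/(nD)\le y_s\le\alpha$;
- $y_{\min(s,t)}\le y_{\max(s,t)}$ for every proper ancestor $t$ of $s$.

If $s<s'$ are good, their lowest common ancestor $t$ satisfies $s\le t\le s'$. Hence $y_s\le y_t\le y_{s'}$. The sequence is therefore nondecreasing along the good indices.

A deficient set has fewer than $\varepsilon n$ elements. By Lemma 3.3 and the union bound,

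$$
\Pr[E,\ s\text{ is not good}]\le2\varepsilon+\delta\ell.
$$

Let $Z$ count the indices $s<N$ such that $s$ and $s+1$ are good and $y_{s+1}>\theta y_s$. Put $Z=0$ outside $E$. The expectation of $Z$ is at least $(N-1)(p-2\delta\ell-4\varepsilon)$. On the other hand, the good values are nondecreasing and lie in $[1/(nD),\alpha]$, so $\theta^Z\le\alpha nD$ in every outcome. This proves the bound.

The last assertion follows from the third set in Lemma 3.3, with $F=F_s$ and $F'=F_t$. $\square$

## 4 Families Far from Greedy

For $U\subseteq V$, we call $|U|/n$ the *density* of $U$.

### 4.1 Families of Transversal Rank Three

Proposition 2.6 fails at the next rank.

**Theorem 4.1.** *There are families $\mathcal A$ on $n$ elements, of transversal rank at most 3, with*

$$
\operatorname{dist}_1(\mathcal A)\ge2^{\Omega(n^{1/3}/\log n)}.
$$

*Proof.* Let $n$ be large, $V=\mathbf Z/n\mathbf Z$, $\varepsilon=1/(120\ell)$ and $\omega=\exp(2\pi i/n)$. Choose $\sigma_1,\dots,\sigma_m\in V$ such that

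$$
\Bigl|\frac1m\sum_{j=1}^m\omega^{\xi\sigma_j}\Bigr|\le\frac{\varepsilon}{16}\qquad(0\ne\xi\in V).
$$

By Hoeffding's inequality and the union bound, a random choice succeeds for some $m=O(\varepsilon^{-2}\log n)=O(\ell^3)$; compare [1]. The solutions are the sets $\{a,b,d\}$ with $a+b+d\in\{\sigma_1,\dots,\sigma_m\}$. The three entries need not be distinct.

Fix $d\in V$ and a set $U$ of density $u\ge\varepsilon$. Choose $a$ and $j$ uniformly and independently, and put $b=\sigma_j-d-a$. Let $\varphi(\xi)=\frac1n\sum_{v\in U}\omega^{-\xi v}$, so that $\varphi(0)=u$ and $\sum_\xi|\varphi(\xi)|^2=u$. Then

$$
\Pr[a,b\in U]=\sum_{\xi\in V}\varphi(\xi)^2\,\frac1m\sum_{j=1}^m\omega^{\xi(\sigma_j-d)}
\ge u^2-\frac{\varepsilon u}{16}\ge\frac{15}{16}u^2.
\tag{4.1}
$$

Taking $d\in U$ shows that every set of density at least $\varepsilon$ is a transversal. Moreover, for every set $U$, of any density $u$,

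$$
\Pr[\{a,b\}\not\subseteq U]\le\tfrac1{16}+2(1-u).
\tag{4.2}
$$

This follows from (4.1) when $u\ge\varepsilon$, and is trivial otherwise.

Put $N=\lfloor(n/(48m))^{1/3}\rfloor$. Choose $d_1,\dots,d_N$ independently and uniformly, and let $F_s=\{d_1,\dots,d_s\}$. A sum of three of these elements, with repetition allowed, takes any given value with probability at most $3/n$. Hence the event $E$ that $F_N$ is deficient satisfies

$$
\Pr[E]\ge1-3mN^3/n\ge15/16.
$$

Now let $P$ be a greedy approximation with distortion $D$, and fix $s<N$. Put $d=d_{s+1}$ and choose $a,b$ as above. The triple $(a,b,d)$ is independent of $F_s$, and its distribution is invariant under permutations. For each of its three entries $v$, consider the event

$$
F_s\cup\{v\}\text{ is deficient, and }\ c_{F_s\cup\{v\}}\le\tfrac43\,c_{F_s}\ \text{ on }\{a,b,d\}.
$$

These three events cannot all occur. Indeed, at each element of $\{a,b,d\}$, at least one of the three centers vanishes. Their sum would thus be at most $\frac83c_{F_s}$ on the transversal $F_s\cup\{a,b,d\}$, and Lemma 3.2 would give $9/8\le1$. By symmetry, each event has probability at most $2/3$.

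On $E$, let $U=\{v\mid c_{F_{s+1}}(v)\le\frac43c_{F_s}(v)\}$. The event for the entry $d$ shows that

$$
\Pr[E,\ \{a,b\}\not\subseteq U]\ge\tfrac{15}{16}-\tfrac23=\tfrac{13}{48}.
$$

Both $E$ and $U$ are determined by $d_1,\dots,d_N$. Conditioning on these elements and using (4.2), we get

$$
\Pr[E,\ y_{s+1}>\tfrac43y_s]\ge\tfrac12\bigl(\tfrac{13}{48}-\tfrac1{16}\bigr)>\tfrac1{10}.
$$

Apply Proposition 3.5 with $\alpha=1$, $\theta=4/3$, $p=1/10$ and $\delta=\varepsilon$. Since $2\varepsilon\ell+4\varepsilon\le1/20$, it gives $nD\ge(4/3)^{(N-1)/20}$. Finally, $N=\Omega(n^{1/3}/\log n)$. $\square$

### 4.2 Families from Random Lists

The chain above could not be made much longer, because a larger random set would contain a solution by accident. Larger solutions allow chains of nearly linear length.

Take $N$ lists, each consisting of $m$ nonempty subsets of $V$ of size at most $k$. We call these subsets *blocks*, and distinguish them by their positions in the lists. The solutions are the unions of $r$ blocks from a single list.

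The random chain is defined as follows. Independently for each list, draw $r$ of its blocks in order, uniformly and without replacement. The first $r-1$ are *used*, and the last is the *spare*. Let $F_s$ be the union of the used blocks of lists $1,\dots,s$. As before, $E$ is the event that $F_N$ is deficient.

**Lemma 4.2.** *Let $k,r\ge2$ and $N$ be integers, and let $0<\varepsilon\le1/2$. Suppose that*

$$
1\le N\le\frac{\varepsilon\,n^{1-2/(k+1)}}{10rk}.
\tag{4.3}
$$

*Put $m=\lceil256n\varepsilon^{-k}\rceil$. Then the lists can be chosen with the following properties.*

(1) *Every set of density $u\ge\varepsilon$ contains at least $\frac78u^km$ blocks of each list. In particular, it is a transversal.*

(2) *$\Pr[E]\ge7/8$.*

*Proof.* Note that (4.3) implies $N,r\le n$. Form each block from $k$ independent uniform elements of $V$, independently for all blocks.

For a fixed list and a fixed set of density $u\ge\varepsilon$, the number of blocks inside the set is binomial with mean $u^km\ge256n$. By Chernoff's bound, it falls below $7/8$ of its mean with probability at most $\exp(-u^km/128)\le\exp(-2n)$. So (1) fails with probability at most $n2^n\exp(-2n)<1/2$. The second sentence of (1) holds because $\frac78u^km\ge r$.

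If $F_N$ is a transversal, then it contains a block that is not used. For fixed drawn positions, such a block is independent of $F_N$, and $|F_N|\le Nrk$. The average over the lists of $1-\Pr[E]$ is therefore at most

$$
Nm\Bigl(\frac{Nrk}{n}\Bigr)^k
\le257\,nN\Bigl(\frac{Nrk}{\varepsilon n}\Bigr)^k
\le257\,n\cdot\frac{n^{(k-1)/(k+1)}}{80}\cdot\frac{n^{-2k/(k+1)}}{10^k}
<\frac1{16}.
$$

By Markov's inequality, (2) fails with probability less than $1/2$. Hence some choice of lists has both properties. $\square$

Fix such lists, and an $\alpha$-greedy approximation of the resulting polyhedron $Q(\mathcal A)$ with distortion $D$.

**Lemma 4.3.** *Let $1\le s<t\le N$ and $\theta>0$. Let $C$ be the spare block of list $s+1$. On $E$, put*

$$
U=\{v\mid c_{F_t}(v)\le\theta c_{F_s}(v)\},
$$

*and let $u$ be its density. Then the following hold.*

(1) *$\Pr[E,\ C\subseteq U]\le\lfloor\theta\alpha\rfloor/r$.*

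(2) *Given the positions of all used blocks, if $E$ holds and $u\ge\varepsilon$, then $C\subseteq U$ with conditional probability at least $\frac34u^k$.*

*Proof.* (1) Let $C_1,\dots,C_r$ be the blocks drawn from list $s+1$, so that $C=C_r$. Define $G_i$ in the same way as $F_t$, but with $C_i$ as the spare of this list. Thus $G_r=F_t$ and

$$
G_i\supseteq F_s\cup\bigcup_{j\ne i}C_j.
$$

Let $I$ be the set of indices $i$ for which $G_i$ is deficient and $c_{G_i}\le\theta c_{F_s}$ on $C_i$.

The set $S=F_s\cup C_1\cup\dots\cup C_r$ is a transversal. If $v\in S$ and $c_{G_i}(v)>0$, then $v$ belongs to $C_i$ and to no other $C_j$. So at each element of $S$, at most one of the centers $c_{G_i}$ is positive. When $I\ne\emptyset$, it follows that

$$
\sum_{i\in I}\theta^{-1}c_{G_i}\le c_{F_s}\quad\text{on }S.
$$

Lemma 3.2 gives $|I|\le\theta\alpha$.

Permuting $C_1,\dots,C_r$ preserves the distribution of the draws and leaves $F_s$ unchanged. Hence $\Pr[r\in I]\le\lfloor\theta\alpha\rfloor/r$. If $E$ holds and $C\subseteq U$, then $r\in I$. This proves (1).

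(2) The used blocks determine $E$ and $U$. The spare is uniform among the other $m-r+1$ blocks of its list. By Lemma 4.2, at least $\frac78u^km-r$ of them lie in $U$. This is at least $\frac34u^km$, because $u^km/8\ge32n\ge r$. $\square$

### 4.3 The Main Lower Bounds

We begin with exact dual greedy algorithms.

**Theorem 4.4.** *We have*

$$
2^{\Omega(n/\log^4n)}\le D_1(n)\le2^{n-1}.
$$

*Proof.* The upper bound is Theorem 2.5. For the lower bound, let $n$ be large and put

$$
k=\lceil\ell\rceil,\qquad r=2,\qquad\varepsilon=\frac1{96k\ell}.
$$

Let $N$ be the largest integer satisfying (4.3). Since $n^{-2/(k+1)}\ge1/4$, we have $N=\Omega(n/\ell^3)$.

Apply Lemma 4.3 with $\alpha=1$, $t=s+1$ and $\theta=3/2$. Part (1) and Lemma 4.2 give

$$
\Pr[E,\ C\not\subseteq U]\ge\tfrac78-\tfrac12=\tfrac38.
$$

Given the used blocks, on $E$, the conditional probability of $C\not\subseteq U$ is at most $\frac14+k(1-u)$. For $u\ge\varepsilon$ this follows from part (2) and $1-u^k\le k(1-u)$. For $u<\varepsilon$ the bound exceeds 1. Therefore

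$$
\Pr[E,\ y_{s+1}>\tfrac32y_s]\ge\frac1k\Bigl(\frac38-\frac14\Bigr)=\frac1{8k}.
$$

Use Proposition 3.5 with $p=1/(8k)$ and $\delta=\varepsilon$. As $2\varepsilon\ell+4\varepsilon\le1/(16k)$, we obtain

$$
nD\ge(3/2)^{(N-1)/(16k)}=2^{\Omega(n/\log^4n)}.\qquad\square
$$

For $\alpha>1$, Lemma 3.3 no longer prevents the centers from decreasing. We compensate by putting more blocks into each solution.

**Theorem 4.5.** *For every $\alpha\ge1$ and all integers $n,k\ge2$,*

$$
\log D_\alpha(n)\ge\frac{n^{1-2/(k+1)}}{80\,\alpha k\,(32\log n)^{k+2}}-\log(2\alpha n).
\tag{4.4}
$$

*Consequently, for each fixed $\gamma>0$, uniformly in $1\le\alpha\le n^{1-\gamma}$,*

$$
2^{n^{1-o(1)}/\alpha}\le D_\alpha(n)\le\exp(n/\alpha).
$$

*Proof.* Put

$$
\varepsilon=\frac1{32\ell},\qquad
r=\lceil3\alpha\varepsilon^{-k-1}\rceil,\qquad
N=\Bigl\lfloor\frac{\varepsilon\,n^{1-2/(k+1)}}{10rk}\Bigr\rfloor.
$$

Let $T$ be the first term on the right of (4.4). Since $r\le4\alpha\varepsilon^{-k-1}$, we have $N+1>2T$. If $N=0$, then (4.4) is trivial. Assume $N\ge1$, and take the lists of Lemma 4.2.

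For $s<t$, apply Lemma 4.3 with $\theta=2$. Its two parts give

$$
\tfrac34\varepsilon^k\Pr[E,\ u\ge\varepsilon]\le\frac{2\alpha}{r}\le\tfrac23\varepsilon^{k+1}.
$$

Hence $\Pr[E,\ u\ge\varepsilon]\le\varepsilon$. When $u<\varepsilon$, an independent uniform element lies in $U$ with probability less than $\varepsilon$. Thus

$$
\Pr[E,\ y_t\le2y_s]\le2\varepsilon\qquad(s<t).
$$

Proposition 3.5 now applies with $\theta=2$, $\delta=2\varepsilon$ and $p=\frac78-2\varepsilon$. Here

$$
p-2\delta\ell-4\varepsilon\ge\tfrac78-10\varepsilon\ell>\tfrac12.
$$

So $\log(\alpha nD)\ge(N-1)/2>T-1$, which proves (4.4).

Finally, choose $k=\lceil\sqrt{\ell/\log\ell}\,\rceil$. Then

$$
T\ge\frac n\alpha\,2^{-O(\sqrt{\log n\,\log\log n})}.
$$

For $\alpha\le n^{1-\gamma}$ this dominates $\log(2\alpha n)$. The upper bound follows from Theorem 2.5. $\square$

**Remark 4.6.** The lower bound proofs use only (2.1), (3.1), (3.2), and the monotonicity, homogeneity and superadditivity of $h$. They therefore apply to nonpolyhedral convex approximations as well. They also hold with $Q(\mathcal A)$ replaced by its integer hull, for which (3.1) and (3.2) remain valid.

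Two questions are left open.

**Problem 4.7.** Is $D_1(n)=2^{\Theta(n)}$? Theorem 3.4 proves the corresponding statement for 0/1 centers.

**Problem 4.8.** What is the worst-case distortion on the packing side? It cannot be exponential, since a down-closed polytope in $\mathbf R^V_+$ is within a factor $n$ of a box. Is it bounded below by a positive power of $n$ when real centers are allowed?
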